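# The Price of Truthfulness for Pay-Per-Click Auctions with Many Bidders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pay-per-click auction that does not know the click-through rates (CTRs) of its $n$ bidders must learn them while it sells $T$ impressions. Devanur and Kakade measured its loss against the Vickrey auction that knows the CTRs. For auctions that are truthful on every click sequence, they proved that this *truthful regret* is $\tilde O(n^{1/3}T^{2/3})$, gave an $\Omega(T^{2/3})$ lower bound for two bidders, and conjectured that the factor $n^{1/3}$ is necessary.

We determine the optimal regret up to constant factors, for all $2\le n\le T$, in both of their bidding models. When each advertiser bids once, the conjecture is false, and the optimal regret is
$$\Theta\big((\log n)^{1/3}T^{2/3}+n^{3/7}T^{4/7}\big).$$
When advertisers bid in every round, the conjecture is true. The optimal regret is then $\Theta(\min\{T,(n\log n)^{1/3}T^{2/3}\})$, even if truthfulness is required only in expectation. Our lower bounds assume neither scale invariance, nor non-degeneracy, nor that every impression is allocated.

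**Keywords:** pay-per-click auctions, multi-armed bandits, truthfulness, revenue, minimax regret.

## 1. INTRODUCTION

In a pay-per-click auction, the worth of an impression to an advertiser is her value per click times her CTR. The seller knows neither factor. She must elicit the first through bids and estimate the second by showing the ad. The two tasks interfere: bids affect which clicks are observed, while truthful prices depend on what would have happened at other bids.

Devanur and Kakade [3] showed that this interference costs revenue of order $T^{2/3}$ with two bidders. Their auction shows every ad for free equally often, and then runs a second-price auction with the estimated CTRs. Each additional bidder needs her own free impressions, so the regret is $O(n^{1/3}T^{2/3}\sqrt{\log(nT)})$. They conjectured that this dependence on $n$ is optimal. We show that when advertisers bid only once, most exploratory impressions can be sold at nearly the Vickrey price, and we determine exactly how much this saves.

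### 1.1 Summary

There are two models in [3]. In the *static bid* model each advertiser bids once. In the other, which we call the *rebidding* model, she bids in every round.

| Model | Upper bound in [3] | Lower bound in [3] | Optimal regret (this paper) |
|---|---|---|---|
| Static bids | $n^{1/3}T^{2/3}\sqrt{\log nT}$ | $T^{2/3}$ for $n=2$ | $(\log n)^{1/3}T^{2/3}+n^{3/7}T^{4/7}$ |
| Rebidding | $n^{1/3}T^{2/3}\sqrt{\log nT}$ | $T^{2/3}$ for $n=2$ | $\min\{T,(n\log n)^{1/3}T^{2/3}\}$ |

The first row is our main result. It shows that as many as $T^{2/9}$ bidders cost only a logarithmic factor more than two.

Our auction has three phases. The first estimates every CTR to a coarse accuracy $\Delta$. The second offers each bidder about $1/\varepsilon^2$ impressions, at a reserve price set by the *second* strongest of her competitors. The third is a second-price auction whose relevant estimates have accuracy $\varepsilon$. The choice of reserve is what makes truthful pricing possible: however high the winner bids, she cannot stop the exploration of the competitor who determines her price. Up to logarithms, the regret is
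$$\frac{n}{\Delta^2}+\frac{n\Delta}{\varepsilon^2}+\frac1{\varepsilon^2}+\varepsilon T,$$
and balancing these terms gives the exponents $3/7$ and $4/7$.

One might expect more phases to bring the second term of the optimal regret down to $\sqrt{nT}$. Our lower bound rules this out by applying the informational constraint of [2, 3] twice. When one bidder bids high, the others must be explored in order to price her. How much a second bidder is explored must, in turn, be computable from the run in which *both* bid high. In that run the seller can afford little exploration, so she cannot learn that her reserve is too low.

Our lower bounds also address two other questions from [3]. Scale invariance is not needed for always truthful auctions, and with rebidding the lower bound holds under truthfulness in expectation.

### 1.2 Related Work

The closest work besides [3] is that of Babaioff, Sharma and Slivkins [2], who study welfare with static bids. They characterize non-degenerate deterministic truthful allocation rules as those that are pointwise monotone and "weakly separated". Lemma 9 is a form of their necessary condition, which we prove directly. They also show that welfare regret is $\Omega(n^{1/3}T^{2/3})$ for "exploration-separated" rules, in which the rounds used for learning are allocated independently of the bids. Our auctions are not exploration-separated, and our objective is revenue.

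Gatti, Lazaric and Trovò [8] extend the explore-then-exploit auction to several slots. Smaller regret is known under weaker requirements. With static bids and truthfulness in expectation over the mechanism's coins, welfare regret $\tilde O(\sqrt{nT})$ is attainable for stochastic clicks [1] and for adversarial clicks [9]. Feng, Liaw and Zhou [7] obtain $\tilde O(\sqrt T)$ revenue regret for myopic bidders, and negative regret for static values with a constant gap. These results do not improve the worst-case bound of [3] for always truthful auctions.

We borrow several tools. Elimination by confidence intervals is standard [4]. Knockout tournaments with growing sample sizes come from the study of noisy maximum selection [5, 6]. The second-moment bound for a mixture is a standard method in hypothesis testing [10], and the convexity of a truthful bidder's utility goes back to Rochet [14]. The exponent $4/7$ also arises for bandits restricted to three batches [13]. Our model has no batch restriction, and here the exponent comes from incentives alone.

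## 2. THE MODEL

There are $n$ bidders and $T$ rounds, with $2\le n\le T$. Values and bids lie in $[0,1]$. The click table $C=(c_i^t)$ has independent entries, and $c_i^t$ is Bernoulli with unknown mean $\rho_i$. In each round the auction shows at most one ad and observes only that ad's entry. We write $x_i^t=1$ if ad $i$ is shown in round $t$, and $x_i^t=0$ otherwise.

The auction may use a random seed. The *transcript* consists of the seed, the bids, the ads shown and the entries observed. The total payment $p_i$ of bidder $i$ is a function of the transcript, and her utility is $\sum_t v_i^tc_i^tx_i^t-p_i$.

In the **static bid model**, $v_i^t=v_i$ and bidder $i$ submits one bid $b_i$ at the start. In the **rebidding model**, she submits $b_i^t$ in round $t$, so an allocation cannot depend on later bids.

An auction is *always truthful* if truthful bidding maximizes each bidder's utility for every seed, every $C$, and all fixed bids of the others. It is *truthful in expectation* if, for every $\rho$ and all fixed bids of the others, truthful bidding maximizes her expected utility over the seed and the clicks. The second condition is weaker. It holds whenever truth-telling is an ex post Nash equilibrium in expected utilities for every $\rho$.

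Let $\operatorname{smax}$ denote the second largest element of a list. A maximum or second maximum that does not exist is taken to be $0$.

**Definition 1** ([3]). *The truthful regret of an auction on an instance $(\rho,b)$ is*
$$\text{T-Regret}=\sum_{t=1}^T\operatorname{smax}_i\,\rho_ib_i^t-\mathbb E\sum_i p_i .$$

When bids are constant, we call $s_i=\rho_ib_i$ the *score* of bidder $i$.

### 2.1 Technical Assumptions

As in the pricing rule of [3], a bidder whose bids are all zero pays nothing. Auctions are measurable and have finite expected payments. We make no other assumption. All implied constants are absolute.

We use Hoeffding's inequality, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound $4\,\mathrm{TV}^2\le\chi^2$. For Bernoulli laws with means $p,p'\in[1/4,3/4]$,
$$\mathrm{kl}(p,p')\le\chi^2(p,p')\le 6(p-p')^2. \tag{1}$$
We also use the divergence decomposition [11, Lemma 15.1]. If one CTR changes from $p$ to $p'$, the KL divergence between the transcripts equals $\mathrm{kl}(p,p')$ times the expected number of impressions of that ad under $p$.

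## 3. MAIN RESULTS

We begin with the upper bounds.

**THEOREM 2.** *There are always truthful auctions that charge per click, at a price between zero and the bid, and have the following guarantees on every instance.*

*(a) With static bids, a deterministic, scale invariant auction that allocates every impression has*
$$\text{T-Regret}=O\big((\log T)^{1/3}T^{2/3}+(n\log T)^{3/7}T^{4/7}\big).$$

*(b) With static bids, a randomized auction has*
$$\text{T-Regret}=O\big((\log n)^{1/3}T^{2/3}+n^{3/7}T^{4/7}\big).$$

*(c) With rebidding, a deterministic auction has* $\text{T-Regret}=O(\min\{T,(n\log n)^{1/3}T^{2/3}\})$.

Scale invariance means that multiplying all bids by a positive constant does not change the allocation. Part (a) therefore refutes the conjecture for static bids even under the assumptions that [3] makes for its static lower bound. Part (c) is a retuning of the auction of [3].

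The next two theorems show that (c) and (b) are optimal. Both allow randomized auctions that charge at the end.

**THEOREM 3.** *With rebidding, every auction that is truthful in expectation has an instance, with bids constant over time, on which*
$$\text{T-Regret}=\Omega\big(\min\{T,(n\log n)^{1/3}T^{2/3}\}\big).$$

**THEOREM 4.** *With static bids, every always truthful auction has an instance on which*
$$\text{T-Regret}=\Omega\big((\log n)^{1/3}T^{2/3}+n^{3/7}T^{4/7}\big).$$

## 4. UPPER BOUND ANALYSIS

We define each allocation rule from the whole table $C$, and then check that it can be run using only the observed entries.

A *test* for bidder $j$ is a condition $wb_j\ge a$ or $wb_j>a$. Here $w\ge0$ and $a$ may depend on the seed, on $C$ and on the other bids, but not on $b_j$.

**LEMMA 5.** *Suppose each bidder receives each round exactly when her bid passes a finite list of tests. Let $\pi$ be the infimum of the winner's passing bids in $[0,1]$. Suppose the winner and $\pi$ can be computed from the transcript before the round. Then charging $\pi$ per click is always truthful, and for each test $(w,a)$ on the list of the winner $j$,*
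$$\rho_j\pi\ \ge\ a-(w-\rho_j)_+ . \tag{2}$$

PROOF. The passing bids form an upper interval that does not depend on $b_j$. A truthful bidder receives the round if her value exceeds $\pi$, and does not if it is below $\pi$. This is optimal in every round. Finally, $w\pi\ge a$ and $0\le\pi\le1$ give (2). □

Call $\rho_j\pi$ the *yield* of the round; an empty round has yield $0$. The current click is independent of the past, so the expected revenue is the expected sum of the yields.

In the analysis, bidders $1$ and $2$ have the two largest scores, $s_1\ge s_2=\mu$. The *loss* of a round is $\mu$ minus its yield, and is at most $1$. If a schedule below is longer than $T$, the auction simply stops at time $T$. This is harmless, since we bound each loss by a nonnegative quantity.

The *weighted auction* with weights $w$ selects a maximizer of $w_jb_j$, breaking ties by index. One of bidders $1,2$ is not the winner. Applying (2) to the test against that bidder gives
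$$\text{loss}\le 2\max_j|w_j-\rho_j|. \tag{3}$$

PROOF OF THEOREM 2(c). Show each ad for free $m=\lceil (T/n)^{2/3}(\log n)^{1/3}\rceil$ times. In each remaining round, run the weighted auction with the empirical CTRs from those impressions. The weights depend on no bid, so the auction is always truthful. By (3), applied to each round's bids, and Hoeffding's inequality, the regret is at most $nm+O(T\sqrt{\log n/m})$. It is also at most $T$. □

### 4.1 Selling the Exploration

Let $\lambda=\log T$ and
$$\varepsilon=\max\{(\lambda/T)^{1/3},(n\lambda/T)^{3/7}\},\quad \Delta=\varepsilon^{2/3},\quad m_1=\lceil\lambda/\Delta^2\rceil,\quad m_2=\lceil\lambda/\varepsilon^2\rceil .$$
We may assume $\varepsilon\le1$, as otherwise the claimed bound is trivial.

**Phase 1.** Show each ad for free $m_1$ times. From the empirical CTR $\hat\rho_j$, form $\rho_j^-=(\hat\rho_j-\Delta)_+$ and $\rho_j^+=\hat\rho_j+\Delta$. The *leader* is the winner of the weighted auction with weights $\rho^-$.

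**Phase 2.** Each bidder $j$ owns $m_2$ rounds, fixed in advance. She is *active* if
$$\rho_j^+b_j\ \ge\ \theta_j:=\operatorname{smax}_{k\ne j}\rho_k^-b_k .$$
An active bidder receives her rounds. The rounds of inactive bidders go to the leader.

**Phase 3.** Let $w_j$ be the mean of $c_j^t$ over the rounds that $j$ owns, projected onto $[\rho_j^-,\rho_j^+]$. Run the weighted auction with weights $w$ in all remaining rounds.

Prices are those of Lemma 5.

PROOF OF THEOREM 2(a). The rule is deterministic and scale invariant, and it allocates every impression. We check the hypotheses of Lemma 5.

Consider a round owned by $j$. An inactive bidder is not the leader, so $j$ receives the round exactly when she passes the test $\rho_j^+b_j\ge\theta_j$. Another bidder $i$ receives it exactly when she is the leader and
$$\rho_j^+b_j<\max_{k\ne i,j}\rho_k^-b_k .$$
This condition does not involve $b_i$, so it is a test of weight zero. All these tests use only Phase 1 clicks.

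In Phase 3, the weight of an inactive bidder $j$ is unobserved. However, there are two other bidders $k$ with
$$w_kb_k\ge\rho_k^-b_k\ge\theta_j>\rho_j^+b_j\ge w_jb_j .$$
The two largest products $w_kb_k$ therefore belong to active bidders. Hence the winner and her price can be computed from the active bidders alone, and the auction is always truthful.

With probability at least $1-4/T$, all Phase 1 means are within $\Delta$ of the true CTRs and all Phase 2 means are within $\varepsilon$. Suppose this happens. By (3), a round passed to the leader loses at most $4\Delta$, and a Phase 3 round loses at most $2\varepsilon$. For $j\notin\{1,2\}$ we have $\theta_j\ge\mu-2\Delta$. So by (2), a round that such a bidder owns and receives loses at most $4\Delta$.

Writing off Phase 1 and the rounds owned by bidders $1$ and $2$, we obtain
$$\text{T-Regret}\le nm_1+2m_2+4\Delta nm_2+2\varepsilon T+4=O\big(n\lambda\varepsilon^{-4/3}+\lambda\varepsilon^{-2}+\varepsilon T\big)=O(\varepsilon T).\qquad\square$$

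### 4.2 Removing the Logarithms

To avoid a union bound over all bidders, we group them into small blocks and sample one bidder per block heavily. Now set
$$\varepsilon=\max\{(\log n/T)^{1/3},(n/T)^{3/7}\}\le1,\qquad\Delta=\varepsilon^{2/3},\qquad\kappa=2\log(2/\varepsilon).$$
Let $g$ be the power of two in $[\log_2n,\,2\log_2n)$, and note that $g<n$. Add fewer than $g$ dummy bidders, with bid and CTR zero, so that $g$ divides the number of bidders. A round given to a dummy stays empty. Partition the bidders uniformly at random into blocks of size $g$. This is the only randomization.

**Tournaments.** A tournament has an accuracy $\eta\le1$, a root size $r\ge g$, and a cap $\bar w_j$ for each bidder that depends on no bid. The bidders of each block are the leaves of a complete binary tree. A non-root node of height $h$ owns $\lceil(3/2)^h/\eta^2\rceil$ rounds, and the root owns $\lceil r/\eta^2\rceil$. These rounds are fixed in advance, with children before parents. A block uses $O(r/\eta^2)$ rounds.

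Each node has a *holder* and an *incoming weight*. At a leaf, they are its bidder and her cap. At an internal node, they are the holder and the weight of the child with the larger rating, with ties going left. If $j$ holds the node $\nu$, let $X(\nu)$ be the mean of $c_j^t$ over the rounds of $\nu$. The *weight*, *rating* and *error* of $\nu$ are
$$W(\nu)=\min\{\text{incoming weight},\,X(\nu)\},\qquad V(\nu)=b_jW(\nu),\qquad e(\nu)=|X(\nu)-\rho_j|.$$
In particular, $W(\nu)\le\rho_j+e(\nu)$.

The weight that $j$ would have at a node, if she held it, depends on no bid. The ratings of the siblings of the nodes on her path to the root do not depend on $b_j$. So she holds a node exactly when she passes one test against each such sibling below it.

Let $E_i$ be the sum of the errors of the nodes on the path of $i$ and of their siblings. Let $F$ be the largest root error over all blocks.

**LEMMA 6.** *Suppose the caps are determined before the tournament's rounds. For every partition, $(\mathbb E E_i^3)^{1/3}=O(\eta)$ and $\mathbb EF=O(\eta)$. If $\bar w_i\ge\rho_i$, then every node $\nu$ on the path of $i$ has $V(\nu)\ge s_i-2E_i$.*

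PROOF. The holder of a node is determined by earlier entries of $C$. So a node with $m$ rounds has $\Pr[e(\nu)>x]\le2e^{-2mx^2}$. At height $h$ this gives $\|e(\nu)\|_3=O(\eta(2/3)^{h/2})$, and summing over heights gives the first claim. The second follows from the same tail bound, since there are at most $n$ roots and $r\ge\log_2n$.

The leaf of $i$ has rating at least $s_i$ minus its error. Suppose $\nu$ has sibling $\sigma$ and parent $\nu'$. The holder $j$ of $\nu'$ comes from a child of rating at least $V(\nu)$, so $s_j\ge V(\nu)-e(\nu)-e(\sigma)$. Therefore
$$V(\nu')\ge\min\{V(\nu),\,s_j-e(\nu')\}\ge V(\nu)-e(\nu)-e(\sigma)-e(\nu').$$
Summing along the path counts each error at most twice. □

The auction is as follows, again with the prices of Lemma 5.

**Phase 1.** Run a tournament with $\eta=\Delta$, $r=g+\kappa$ and all caps equal to $1$. Each round goes to the holder of its node. Let $Q_B$ be the root rating of block $B$. The *leader* is the root holder of the block with the largest $Q_B$, with ties broken by index. The reserve of block $B$ is
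$$\theta_B=\operatorname{smax}_{B'\ne B}Q_{B'}-2\Delta .$$

**Phase 2.** Each bidder $j$ first owns $m=\lceil\varepsilon^{-2}\rceil$ *screening* rounds. Let $X_j(k)$ be the mean of her entries in the first $k$ of them, and put
$$\bar w_j(0)=1,\qquad \bar w_j(k)=\min\{\bar w_j(k-1),\,X_j(k)+\sqrt{\kappa/k}\}.$$
A second tournament follows, with $\eta=\varepsilon$, $r=g$ and caps $\bar w_j(m)$.

Every Phase 2 round has a *candidate* $j$ and a weight $w$. In the $k$th screening round of $j$, they are $j$ and $\bar w_j(k-1)$. In a tournament round, they are the holder and the incoming weight. A round of block $B$ is *open* if $wb_j\ge\theta_B$, and *closed* otherwise. Open rounds go to the candidate. Closed rounds go to the leader, except that closed rounds in the leader's own block stay empty.

**Phase 3.** Let $V_B$ be the root rating of $B$ in the second tournament, and let $B$ maximize it, with ties broken by index. Its root holder receives all remaining rounds if
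$$V_B\ge\max_{B'\ne B}Q_{B'}-2\Delta. \tag{4}$$
Otherwise these rounds stay empty.

PROOF OF THEOREM 2(b). *Tests.* Fix $j$ in block $B$. Her bid affects neither $\theta_B$ nor any candidate, weight or rating in another block. So holding a node, being the leader, receiving an open round and winning Phase 3 are each described by a list of tests.

She receives a Phase 2 round of a block $B'\ne B$ exactly when she is the leader and the round is closed. When she is the leader, $\theta_{B'}=\max_{B''\ne B,B'}Q_{B''}-2\Delta$. Closedness is then a test of weight zero.

*Observability.* All Phase 1 quantities are observed. In Phase 2, a bidder's weight never increases over the rounds in which she is the candidate. We claim that for each node $\nu$ of block $B$, the auction learns either its holder and weight, or that $V(\nu)<\theta_B$.

At a leaf, the auction observes the bidder until her first closed round, if there is one. After that, all her rounds are closed and her rating is below $\theta_B$. At an internal node, if both children have ratings below $\theta_B$, then the node is closed and its rating is below $\theta_B$. Otherwise the winning child is known and the node is open. This proves the claim, and shows that the Phase 2 allocation can be computed.

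In an open round, the test $wb_j\ge\theta_B$ implies every test against a sibling of rating below $\theta_B$, because the candidate's earlier weights are at least $w$. So unknown ratings do not affect the price.

Similarly, the right side of (4) is at least every reserve. A block with an unknown root rating therefore cannot win Phase 3, and (4) implies every test against an unknown rating. Lemma 5 applies, and the auction is always truthful.

We now bound the loss. Write $E_i',F'$ for the errors of the first tournament and $E_i,F$ for those of the second.

*Phase 1* has $O(n\varepsilon^{-4/3}(1+\kappa/g))$ rounds. If $n\ge\varepsilon^{-1/3}$, then $\kappa=O(g)$. Otherwise the number of rounds is $O(\kappa\varepsilon^{-5/3})=O(\varepsilon^{-2})$. So this phase loses $O(n\varepsilon^{-4/3}+\varepsilon^{-2})$.

*Phase 2* has $O(g/\varepsilon^2)$ rounds per block and $O(n/\varepsilon^2)$ in total. Bidders $1$ and $2$ share a block with probability at most $g/n$, which costs $O(g/\varepsilon^2)$ in expectation. Suppose they do not. Write off their two blocks and the leader's block, at a further cost of $O(g/\varepsilon^2)$.

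Let $D=2(E_1'+E_2')$. By Lemma 6, the blocks of bidders $1$ and $2$ both have $Q_B\ge\mu-D$. By (2), each remaining closed round loses at most $D+F'$, and each remaining open round loses at most $D+2\Delta+(w-\rho_j)_+$. Both $D$ and $F'$ have expectation $O(\Delta)$.

It remains to sum the excesses $(w-\rho_j)_+$ over the candidates of all rounds. We have $\mathbb E(\bar w_j(k)-\rho_j)_+\le2\sqrt{\kappa/k}$ for $k\ge1$, and $\varepsilon\sqrt\kappa=O(\Delta)$. Hence:

- the screening rounds of one bidder contribute $O(\sqrt\kappa/\varepsilon)=O(\Delta/\varepsilon^2)$;
- a round at a leaf contributes $O(\varepsilon\sqrt\kappa)=O(\Delta)$;
- a round at an internal node contributes at most the expected errors of its two children, which is $O(\varepsilon)=O(\Delta)$.

So Phase 2 loses $O(g\varepsilon^{-2}+n\varepsilon^{-4/3})$ in expectation.

For *Phase 3*, consider the event that
$$\bar w_1(m)\ge\rho_1,\qquad \bar w_2(m)\ge\rho_2,\qquad F'\le\Delta,\qquad 2E_1\le\Delta .$$
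Each of the first two conditions fails with probability at most $me^{-2\kappa}\le\varepsilon$. The third fails with probability at most $2ne^{-2(g+\kappa)}\le\varepsilon$. By Lemma 6 and Markov's inequality, the last fails with probability $O(\varepsilon^3/\Delta^3)=O(\varepsilon)$.

On this event $\max_BV_B\ge s_1-\Delta$ and every $Q_B\le s_1+\Delta$. So (4) holds and there is a winner $j$. Choose $i\in\{1,2\}\setminus\{j\}$. If $i$ is in another block, then (2), applied to the test against that block's root, gives yield at least $\mu-2E_i-F$. If $i$ is in the same block, then $j$ held the sibling $\sigma$ of a node $\nu$ on the path of $i$ and beat $\nu$. That test gives yield at least $V(\nu)-e(\sigma)\ge\mu-3E_i$. Thus Phase 3 loses $O(\varepsilon T)$ in expectation.

Altogether, the regret is $O(n\varepsilon^{-4/3}+\varepsilon^{-2}\log n+\varepsilon T)=O(\varepsilon T)$. □

## 5. LOWER BOUND WITH REBIDDING

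In this section and the next, $R>0$ is an upper bound on the auction's regret over all instances with constant bids. Put
$$\delta=R/T,\qquad\varepsilon=15\delta .$$
If $\varepsilon>1/32$, then $R=\Omega(T)$ and both lower bounds hold. So assume $\varepsilon\le1/32$.

### 5.1 Constraints from Revenue

This subsection applies to both models. Fix positive CTRs and consider constant bids. Let $q_i(s)$ be the expected fraction of the rounds given to $i$, as a function of the scores.

Myerson's characterization [12], with our normalization, says that $q_i$ is nondecreasing in $s_i$ and that the expected payment of $i$ is $T\big(s_iq_i(s)-\int_0^{s_i}q_i(z,s_{-i})\,dz\big)$. Therefore
$$\sum_i\Big(s_iq_i(s)-\int_0^{s_i}q_i(z,s_{-i})\,dz\Big)\ \ge\ \operatorname{smax}_is_i-\delta. \tag{5}$$

**LEMMA 7.** *Let $0<\gamma\le h$.*

*(a) If two bidders have score $h$ and all others have score at most $h-\gamma$, then the two together receive an expected fraction at least $1-\delta/\gamma$ of the rounds.*

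*(b) If $h=\max_{j\ne i}s_j\le\rho_i$, then $\int_0^hq_i(z,s_{-i})\,dz\le\delta$. In particular, $q_i(h-\gamma,s_{-i})\le\delta/\gamma$.*

PROOF. For (a), if the two receive a fraction $x$, then the left side of (5) is at most $h-\gamma(1-x)$. For (b), apply (5) with $s_i=h$, where the left side is at most $h-\int_0^hq_i$. The last assertion follows by monotonicity. □

### 5.2 Earlier Bids Cannot Matter

Fix a bidder $i$, and fix the CTRs and constant bids of the others. When $\rho_i=p$, let $q^p[z]$ be her expected fraction of the rounds if she always bids $z$. Let $r^p[z]$ be the probability that she receives round $t$ if she bids $0$ before $t$ and $z$ at $t$, averaged over $t$.

**LEMMA 8.** *For $z<z'$ we have $q^p[z]\le r^p[z']$ and $r^p[z]\le q^p[z']$. Moreover, for $p,p'\in[1/4,3/4]$,*
$$\mathrm{kl}\big(r^p[z],r^{p'}[z]\big)\le6(p-p')^2\,T\,q^p[0]. \tag{6}$$

PROOF. Let $U(v)$ be her expected utility when she truthfully bids $v\in[0,1]^T$, and let $y^t(v)=p\,\mathbb Ex_i^t$. Truthfulness gives $U(v')\ge U(v)+y(v)\cdot(v'-v)$. So $U$ is convex and Lipschitz, and its increment along a segment is the line integral of $y$.

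Fix $t$, and write $(f,z,0)$ for the sequence with first $t-1$ entries $f$, then $z$, then zeros. Since $y^1,\dots,y^{t-1}$ do not depend on $z$, neither does $U(f,z,0)-U(0,z,0)$. It follows that $D=U(f,z',0)-U(f,z,0)$ does not depend on $f$. So for any two histories $f,f'$,
$$(z'-z)\,y^t(f,z)\le D\le(z'-z)\,y^t(f',z').$$
Taking one history constant and the other zero, and averaging over $t$, gives the first two claims.

Before round $t$, the run defining $r^p[z]$ is the run in which she always bids zero. In expectation it shows her ad at most $Tq^p[0]$ times. The divergence decomposition, data processing and (1) now give (6). □

PROOF OF THEOREM 3. We first show that $R=\Omega(T^{2/3})$ for every $n$. Let all CTRs be $1/2$, let two bidders bid $1/2$, and let the rest bid $0$. By Lemma 7, one of the two has $q^{1/2}[1/2]\ge1/3$ and $q^{1/2}[0]\le4\delta$. By Lemma 8, $r^{1/2}[1/2+\varepsilon]\ge1/3$.

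Lower her CTR to $p'=1/2-4\varepsilon$. The bid $1/2+2\varepsilon$ now gives her a score of at most $1/4-\varepsilon$. So
$$r^{p'}[1/2+\varepsilon]\le q^{p'}[1/2+2\varepsilon]\le\delta/\varepsilon=1/15 .$$
By (6), $\varepsilon^2R=\Omega(1)$, that is, $R^3=\Omega(T^2)$.

We may now assume $n\ge100$. Let $p=1/2+4\varepsilon$, and define three types of bidder by their CTR and bid:
$$\mathsf A=\Big(\frac12,\frac12\Big),\qquad \mathsf B=\Big(p,\frac1{4p}\Big),\qquad \mathsf S=(p,z_0),\quad z_0=\frac{1/4+\varepsilon}{p}<\frac12 .$$
Types $\mathsf A$ and $\mathsf B$ have score $1/4$, and type $\mathsf S$ has score $1/4+\varepsilon$. Draw distinct $i,k$ uniformly. Give $k$ type $\mathsf S$, and give each bidder other than $i,k$ an independent uniform type in $\{\mathsf A,\mathsf B\}$. The quantities $q,r$ below refer to $i$, and expectations are over this draw.

Suppose $i$ also gets a uniform type in $\{\mathsf A,\mathsf B\}$. Given the instance, she is uniform among the $n-1$ bidders other than $k$. Their fractions of the rounds sum to at most $1$. Their integrals in (5) sum to at most $\delta+\varepsilon=16\delta$, and each integral is at least a quarter of that bidder's fraction at bid zero. Conditioning on the type of $i$ gives
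$$\mathbb E\,q^{1/2}[1/2]\le\frac2{n-1},\qquad \mathbb E\,q^p[0]\le\frac{128\,\delta}{n-1}.$$
If instead $i$ gets type $\mathsf S$, then $i$ and $k$ are exchangeable, and Lemma 7(a) gives $\mathbb E\,q^p[z_0]\ge1/3$.

Choose $z\in(z_0,1/2)$. By Lemma 8, $\mathbb E\,r^p[z]\ge1/3$ and $\mathbb E\,r^{1/2}[z]\le2/(n-1)$. Average (6), using the convexity of $\mathrm{kl}$ and the bound $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. This gives
$$\frac13\log\frac{n-1}2-\log2\ \le\ 96\,\varepsilon^2\cdot\frac{128R}{n-1}.$$
Hence $R^3=\Omega(T^2n\log n)$. □

## 6. LOWER BOUND FOR STATIC BIDS

With static bids, a bidder's bid may affect how much she is explored, so Lemma 8 is no longer available. We use instead the following constraint, which is essentially from [2].

**LEMMA 9.** *Fix the seed of an always truthful auction, a bidder $i$ and the other bids. For almost every $z$, the following holds for every $C$ and every bid $h>z$. The set of rounds that $i$ receives at bid $z$ can be computed from $z$ and the transcript at bid $h$.*

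PROOF. Let $y_i(z,C)$ be her number of clicks at bid $z$. By Myerson's characterization for the fixed table $C$, her utility at value and bid $h$ is $U(h,C)=\int_0^hy_i(z,C)\,dz$. This utility is a function of the transcript at bid $h$.

Fix $t$. Obtain $C^0$ from $C$ by setting all entries from round $t$ onward to zero, and obtain $C^1$ from $C^0$ by setting $c_i^t=1$. At any bid, the three tables give the same allocations through round $t$. Hence
$$\Phi(h):=\int_0^hx_i^t(z,C)\,dz=U(h,C^1)-U(h,C^0).$$
The transcripts on $C^0$ and $C^1$ at bid $h$ can be simulated from the transcript on $C$ at bid $h$. So that transcript determines $\Phi(h)$.

If $x_i^t(h,C)=0$, the two simulated transcripts coincide and $\Phi(h)=0$. Let $\tau$ be the supremum of such $h$, or $0$ if there is none. Then $x_i^t(z,C)=\mathbf 1\{z>\tau\}$ for almost every $z$, and $\Phi(h)=(h-\tau)_+$. For $z<h$, the condition $z>\tau$ is equivalent to $\Phi(h)>h-z$. There are finitely many pairs $(C,t)$, so one null set suffices. □

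Whenever we use Lemma 9, the lower bid has a continuous distribution and is independent of the seed and the other bids. So the null set can be ignored.

**Construction of the instances.** Let
$$\Delta=\min\Big\{\frac1{32},\ \frac1{1400}\sqrt{\frac nR}\Big\},\qquad\rho^*=\frac12+4\Delta .$$
Draw $\beta_1,\dots,\beta_n$ independently and uniformly from $[1/4,\,(1/8+2\Delta)/\rho^*]\subseteq[1/4,3/10]$.

For $0\le a\le1/16$, say that bidder $j$ is *at level $a$* if her CTR is $(1/8+a)/\beta_j$. She normally bids $\beta_j$, which gives her the score $1/8+a$. She *bids high* if she instead submits the bid that gives her the score $1/4$. That bid lies in $(\beta_j,1]$.

All these CTRs lie in $[1/4,3/4]$. By (1), the KL and $\chi^2$ divergences between a click at level $0$ and a click at level $a$ are at most $100a^2$, in either direction. A bidder with CTR $\rho^*$ is at a level that is uniform on $[\Delta,2\Delta]$.

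Draw distinct $i,k$ uniformly. In *experiment $a$*, bidder $i$ is at level $\varepsilon$ and bids high, bidder $k$ is at level $a$, and everyone else is at level $0$. Let $P_a$ be the joint law of $\beta$, $i$ and the transcript; the identity of $k$ is not included. Let $N_j$ be the number of impressions of bidder $j$.

We first show that the auction must detect a slightly stronger competitor, even though $i$ is far ahead.

**LEMMA 10.** *For some $a\in\{\varepsilon,2\varepsilon\}$, we have $\mathrm{TV}(P_0,P_a)\ge1/5$.*

PROOF. Let $Z\in[0,1]$ be the fraction of the rounds that $i$ would receive by bidding $\beta_i$. By Lemma 9, $Z$ is a function of $\beta$, $i$ and the transcript.

If $a=\varepsilon$, that bid makes $i$ and $k$ exchangeable, and Lemma 7(a) gives $\mathbb EZ\ge\frac12(1-\delta/\varepsilon)=7/15$. If $a=2\varepsilon$, Lemma 7(b) gives $\mathbb EZ\le1/15$. So $\mathrm{TV}(P_\varepsilon,P_{2\varepsilon})\ge2/5$, and the triangle inequality finishes the proof. □

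Fix this $a$. It yields the first term of Theorem 4.

**LEMMA 11.** $R=\Omega((\log n)^{1/3}T^{2/3})$.

PROOF. In experiment $a$, the score of $k$ is at least $1/16$ below that of $i$. By Lemma 7(b), $\mathbb EN_k\le16R$.

Let $M=\lfloor160R\rfloor$. Define $\tilde P$ like $P_a$, except that after her first $M$ impressions, $k$ is clicked at her level-$0$ rate. By Markov's inequality, $\mathrm{TV}(P_a,\tilde P)\le\Pr[N_k>M]\le1/10$. So $\mathrm{TV}(P_0,\tilde P)\ge1/10$.

Condition on $\beta$, $i$ and the seed. The density of $\tilde P$ with respect to $P_0$ is $\frac1{n-1}\sum_{k\ne i}L_k$, where $L_k$ is the product of the likelihood ratios of the first $\min\{N_k,M\}$ outcomes of ad $k$. Under $P_0$, each factor has conditional mean $1$ and conditional second moment at most $1+400\varepsilon^2$. Each round changes at most one of the products. Therefore $\mathbb E_0L_kL_l=1$ for $k\ne l$, and $\mathbb E_0L_k^2\le e^{400\varepsilon^2M}$. It follows that
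$$\frac1{25}\le4\,\mathrm{TV}(P_0,\tilde P)^2\le\frac{e^{400\varepsilon^2M}-1}{n-1}.$$
Since $1+(n-1)/25\ge n^{1/25}$, we get $400\varepsilon^2M\ge(\log n)/25$. Thus $R^3=\Omega(T^2\log n)$. □

This proves Theorem 4 for $n=2$, so assume $n\ge3$. *Experiment $*$* is like experiment $0$, except that $k$ has CTR $\rho^*$. Put
$$m=\frac1{20000\,\varepsilon^2}.$$
The next two lemmas bound from both sides the number of rounds that $i$ does not receive in experiment $*$.

**LEMMA 12.** *In experiment $*$, the bidders other than $i,k$ receive at least $(n-2)m/20$ impressions in expectation.*

PROOF. Couple experiments $0$ and $a$, using the same $\beta$, $i$, $k$, seed, and click outcomes for all ads but $k$. By Pinsker's inequality, the first $\lfloor m\rfloor$ outcomes of ad $k$ can be made to agree except with probability $\sqrt{200\varepsilon^2m}=1/10$. If they agree and $N_k\le m$ in experiment $0$, then the transcripts coincide. By Lemma 10, $N_k>m$ has probability at least $1/10$ in experiment $0$.

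Draw $j$ uniformly from the bidders other than $i,k$. Experiment $0$ does not depend on $k$, so it also satisfies $\Pr[N_j>m]\ge1/10$.

We transfer this bound to experiment $*$. Apply Lemma 9 to bidder $j$. In both experiments, the event $N_j>m$ is the same function of $(\beta,i,j)$ and the transcript of the run in which *both $i$ and $j$ bid high*.

Consider that run with the CTRs of experiment $0$. Two bidders have score $1/4$ and the rest have score $1/8$. By Lemma 7(a), the rest receive at most $8R$ impressions in expectation. Bidder $k$ is uniform among them and independent of the run, so she receives at most $8R/(n-2)\le24R/n$ in expectation.

Changing her CTR to $\rho^*$ therefore changes the law of that transcript by a KL divergence of at most
$$400\Delta^2\cdot\frac{24R}n\le\frac{9600}{1400^2}<\frac1{200}.$$
The total variation distance is then at most $1/20$. So $\Pr[N_j>m]\ge1/20$ in experiment $*$. Since $j$ is uniform among $n-2$ bidders, the lemma follows. □

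These impressions go to bidders whose scores are at least $\Delta$ below the benchmark. This alone does not bound the regret, because the auction might recover the loss by charging $i$ more than the second price. The next lemma limits that possibility.

**LEMMA 13.** *In experiment $*$, the expected number of rounds not given to $i$ is at most $5R/\Delta$.*

PROOF. Condition on $i$, $k$ and all $\beta_l$ with $l\ne k$. This fixes all the CTRs. Write $q_i(x,y)$ and $q_k(x,y)$ for the fractions when $i$ has score $1/8+x$, $k$ has score $1/8+y$, and all others have score $1/8$. In experiment $*$ we have $x=H:=1/8$, and $y$ is uniform on $[\Delta,2\Delta]$.

Fix $y$, and let $G(x)=\int_y^xq_i(z,y)\,dz$. For $y\le x\le H$, inequality (5) gives
$$x\,q_i(x,y)-G(x)\ \ge\ y-\delta-y\,q_k(x,y).$$
Almost everywhere, the left side equals $x^2(G(x)/x)'$. Dividing by $x^2$ and integrating,
$$\frac{G(H)}H\ge(y-\delta)\Big(\frac1y-\frac1H\Big)-y\int_y^H\frac{q_k(x,y)}{x^2}\,dx .$$
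By monotonicity, $G(H)\le(H-y)\,q_i(H,y)$. Since $\Delta\le y\le2\Delta\le H/2$, we obtain
$$1-q_i(H,y)\le\frac\delta\Delta+4\Delta\int_y^H\frac{q_k(x,y)}{x^2}\,dx .$$
Average over $y$ and exchange the integrals:
$$\mathbb E[1-q_i(H,y)]\le\frac\delta\Delta+4\int_\Delta^H\frac1{x^2}\int_\Delta^{\min\{x,2\Delta\}}q_k(x,y)\,dy\,dx .$$
By Lemma 7(b), applied to $k$ with $h=1/8+x\le\rho^*$, the inner integral is at most $\delta$. So the right side is at most $5\delta/\Delta$. □

PROOF OF THEOREM 4. Lemma 11 gives the first term. Lemmas 12 and 13 give $(n-2)m/20\le5R/\Delta$. Since $m=\Theta(T^2/R^2)$, this says that
$$R^3=\Omega(n\Delta T^2).$$
If $\Delta=1/32$, then $R=\Omega(n^{1/3}T^{2/3})$, which is $\Omega(n^{3/7}T^{4/7})$ because $n\le T$. Otherwise $R^{7/2}=\Omega(n^{3/2}T^2)$, and again $R=\Omega(n^{3/7}T^{4/7})$. □

## 7. EXTENSIONS AND OPEN PROBLEMS

The instances in Theorem 3 have constant values. The gap between the two models is therefore caused by the need to deter changing bids, and it appears even when no value actually changes. At $n=T^{2/9}$, the optimal regrets are $\tilde\Theta(T^{2/3})$ with static bids and $\tilde\Theta(T^{20/27})$ with rebidding.

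For two bidders and scale invariant auctions, the static lower bound of [3] also covers auctions that fail to be truthful with a small probability over the clicks. Theorem 4 does not cover that relaxation, because Lemma 9 uses truthfulness on unlikely click tables. We do not know whether the term $n^{3/7}T^{4/7}$ is necessary there.

The auction of Theorem 2(b) uses a random partition and sometimes leaves the slot empty. The auction of Theorem 2(a) does neither, at the cost of logarithmic factors. Whether a deterministic auction attains the exact rate is open, as is the optimal revenue regret for several slots.

## 8. REFERENCES

[1] M. Babaioff, R. D. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2), 2015.

[2] M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 43(1), 2014.

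[3] N. R. Devanur and S. M. Kakade. The price of truthfulness for pay-per-click auctions. In *ACM Conference on Electronic Commerce*, 2009.

[4] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

[5] M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh. Maximum selection and ranking under noisy comparisons. In *ICML*, 2017.

[6] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

[7] Z. Feng, C. Liaw, and Z. Zhou. Improved online learning algorithms for CTR prediction in ad auctions. In *ICML*, 2023.

[8] N. Gatti, A. Lazaric, and F. Trovò. A truthful learning mechanism for contextual multi-slot sponsored search auctions with externalities. In *ACM Conference on Electronic Commerce*, 2012.

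[9] H. Hu and D. Simchi-Levi. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.

[10] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[11] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[12] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

[13] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

[14] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2), 1987.
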